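# The Price of a Single Copy of Noise: Oblivious Transfer Complexity of Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ data owners each add their own privacy noise, the excess risk of the learned model is $m$ times that of a trusted curator. Generating the noise inside a secure computation removes this factor, but existing gradient methods then pay for a secure computation in every iteration. We determine, up to logarithmic factors, how much secure computation is needed. Cost is measured in calls to ideal bit oblivious transfer (OT), and any $m-1$ parties may collude. For regularized empirical risk minimization in $d$ dimensions, excess risk $O(K)$ times the centralized optimum is achievable with $\widetilde O(m^2d/K)$ calls. This holds for every convex Lipschitz loss, whatever its smoothness or condition number, and all calls are made before the data are read. Conversely, $\Omega(m^2d/K)$ calls are necessary when $K$ is at most a small multiple of $m$ and each party has enough data to learn on its own. A whole training run therefore needs about as much secure computation as one noisy sum. For a single sum we obtain the trade-off $\Theta(m^2d/K)$ with no logarithmic loss.

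## 1 Introduction

Consider several hospitals that want to train one model on their combined records. Each wants differential privacy for its patients even if all the others collude. If every hospital perturbs its own messages, the model absorbs $m$ copies of the noise, and this loss is unavoidable without cryptography [1, 2, 3]. Secure multi-party computation (MPC) allows the parties to add a single copy that none of them knows [4].

Jayaraman, Wang, Evans and Gu [5] applied this idea to empirical risk minimization (ERM) in two ways. Their output perturbation method uses one secure computation, but it averages local models and so loses accuracy. Their gradient perturbation method avoids that loss, but it generates $d$ noise samples securely in every iteration. Noise generation dominates their circuits, which have about 391,600 gates per feature, and they leave reducing this cost open. Two questions follow. How much secure computation does one copy of noise require? And must an accurate learning protocol pay this price in every iteration?

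Later work has made individual samples much cheaper [6, 7, 8, 9]; see [10] for a survey. Used in gradient perturbation, these samplers still run once per coordinate per iteration. The number of iterations grows with the condition number and, for non-smooth losses, polynomially with the accuracy. Pathegama et al. [11] show that suitably correlated local noise gives centralized accuracy against a curious server. Our concern is the cost of creating such correlation among parties who distrust each other.

On the side of lower bounds, Haitner et al. [12, 13] show that accurate private two-party protocols for XOR and inner product imply OT. These results say that OT is needed, but not how much. Quantitative bounds are known for securely evaluating a prescribed function [14, 15], and Harnik, Ishai and Kushilevitz [16] show that some functions need OT between every pair of parties. Those bounds do not apply here, because a private learning protocol may choose its output distribution and may reveal any differentially private side information. We know of no earlier bound that relates the number of OT calls to the accuracy of private learning.

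### 1.1 Contributions

Let $\mathcal R=G^2d/(\lambda n^2\rho)$ be the optimal excess risk, up to constants, of a trusted curator with $n$ records, Lipschitz constant $G$, regularization $\lambda$ and privacy budget $\rho$ [17, 18].

**Cost of Learning.** With $N$ OT calls, the best achievable excess risk lies between
$$c\,\mathcal R\min\Big\{m,\ 1+\frac{m^2d}{N}\Big\}\qquad\text{and}\qquad C\,\mathcal R\min\Big\{m,\ 1+\frac{m^2d\log^7n}{N}\Big\}.$$
The upper bound (Theorem 3.5) holds for all convex Lipschitz losses and every partition of the data. The lower bound (Theorem 3.7) allows unlimited interaction and free secure aggregation. It assumes $\sqrt{d/\rho}$ records per party and $d$ above an absolute constant.

**Cost of One Noisy Sum.** Releasing a sum with $K$ times the variance of the Gaussian mechanism costs $\Theta(m^2d/K)$ calls for $2\le K\le m/2$. In particular, a constant number of calls per coordinate and pair of parties gives twice the centralized variance, with no dependence on input precision and no probability of privacy failure. For $K=1+\eta$ the cost is $m^2d\log(1/\eta)$, up to factors polynomial in $\log\log(1/\eta)$ (Theorems 3.1 and 3.3).

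**An Optimizer that Tolerates Local Noise.** We give a momentum method that needs nearly centralized noise only in gradient sums over long time intervals. Sums over short intervals tolerate much more noise than privacy requires, so the parties can add that noise locally. The analysis uses entropy in place of smoothness (Lemma 3.6).

## 2 Background on Differential Privacy and Multi-Party Computation

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between lines. $\mathrm{Ent}$ is differential entropy and $I$ is mutual information, both in nats. $W_2$ is the quadratic Wasserstein distance.

### 2.1 Differential Privacy

Two data sets are adjacent if they differ by replacing one record. Write $D_\alpha$ for Rényi divergence.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all adjacent $D,D'$ and all events $S$. It is $\rho$-zCDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\rho$ for all adjacent $D,D'$ and all $\alpha>1$.

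We use the following standard facts [18].

**Lemma 2.1.**

1. *$D_\alpha(\mathcal N(x,\sigma^2I)\|\mathcal N(x',\sigma^2I))=\alpha\|x-x'\|^2/(2\sigma^2)$.*
2. *Bounds on $D_\alpha$ are preserved by post-processing and by mixing with common weights. They add under adaptive composition.*
3. *If a likelihood ratio always lies in $[e^{-a},e^a]$, then $D_\alpha\le\alpha a^2/2$.*
4. *For changes of $r$ records, $\rho$-zCDP becomes $r^2\rho$-zCDP, and $(\epsilon,\delta)$-DP becomes $(r\epsilon,re^{r\epsilon}\delta)$-DP.*
5. *$\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

### 2.2 Secure Multi-Party Computation

There are $m\ge2$ semi-honest parties with independent private coins. They interact for finitely many rounds over private channels, may broadcast, and all learn the output. Local computation and messages may use real numbers.

In an *OT call*, a sender supplies bits $(a_0,a_1)$ and a receiver supplies a bit $b$. The receiver learns $a_b$ and the sender learns nothing. Two parties schedule their calls, possibly adaptively, through the messages they exchange. The *cost* of a protocol is the expected number of calls, maximized over inputs. Secure aggregation has cost zero, since it can be done by additive secret sharing.

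The view $V_i$ of party $i$ consists of its data, its coins and everything it receives. We write $V_{-i}$ for the joint view of the other parties. A protocol is $\rho$-zCDP, or $(\epsilon,\delta)$-DP, if every $V_{-i}$ has that guarantee with respect to the records of party $i$.

**Lemma 2.2** (GMW [19]). *Suppose $r$ parties hold XOR-shares of some bits. They can create shared random bits and evaluate XOR and NOT gates for free, and they can evaluate an AND gate with $r(r-1)$ calls. The joint view of any $r-1$ parties can be simulated exactly from their own inputs and coins and the values that are opened.*

A sharing among some parties is also a sharing among any larger set, so different gates may be evaluated by different sets. The simulation remains valid. Each OT output coming from party $i$ is masked by a fresh bit, and its share of an opened value is determined by that value and the other shares.

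## 3 Multi-Party Learning with Few Oblivious Transfers

Party $i$ holds a data set $D_i$, and $D$ is their union, with $n$ records in total. The objective is
$$J_D(\theta)=\frac1n\sum_{z\in D}\ell(\theta,z)+\frac\lambda2\|\theta\|^2,\qquad\theta\in\mathbb R^d,$$
where each $\ell(\cdot,z)$ is convex and $G$-Lipschitz. We fix a measurable choice of subgradients. We first study one aggregation and then a whole training run.

### 3.1 Noisy Aggregation

**Definition 3.1.** In a *summation protocol*, party $i$ has input $x_i\in\mathbb R^d$ and the output is $Z\in\mathbb R^d$. The protocol is *$\sigma$-private* if, whenever $x$ and $x'$ differ only at party $i$,
$$D_\alpha\big(V_{-i}(x)\,\|\,V_{-i}(x')\big)\le\frac{\alpha\|x_i-x_i'\|^2}{2\sigma^2}\quad\text{for all }\alpha>1.\tag{1}$$
It has *noise factor* $K$ if $\mathbb E\|Z-\sum_ix_i\|^2\le Kd\sigma^2$ for all inputs.

A trusted curator attains $K=1$, and local noise attains $K=m$.

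**Theorem 3.1.** *Let $0<\eta\le1/2$ and $b=\log_2(4/\eta)$. There is a $\sigma$-private summation protocol that makes $O(m^2d)\cdot b(\log b)^{O(1)}$ calls, all before the inputs are known. Its error is symmetric and independent of the inputs. The coordinates of the error are independent, and each is within $W_2$-distance $\eta\sigma$ of $\mathcal N(0,\sigma^2)$.*

*Consequently, every noise factor $K\in[2,m]$ is attainable with $O(m^2d/K)$ calls.*

Each party hides its input with a large mask, and the parties privately estimate the sum of the masks. Large groups are expensive, so they compute only a few low-order digits of their sum. The high-order digits come from smaller groups. This way of combining coarse and fine readings is borrowed from phase estimation [20, 21]. The digits are produced by the next lemma, proved in Appendix A.1.

**Lemma 3.2.** *Let $P\ge\sigma\ge1$ and $0<\omega\le\eta\le1/2$, where $1/\omega$ and $r$ are powers of two. Suppose $r$ parties hold reals $\mu_1,\dots,\mu_r$ with sum $U$. Using $r^2b(\log b)^{O(1)}$ calls, where $b=O(\log(P/\omega))$, they can publish a value $Y$ with these properties:*

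1. *The privacy bound (1) holds for the inputs $\mu_i$.*
2. *On an extended probability space there is $\Gamma\sim\mathcal N(0,\sigma^2)$ such that, except with probability $2\omega$, $Y$ is within $2\eta$ of $U+\Gamma$ modulo $P$.*

*Proof of Theorem 3.1.* By scaling and by treating coordinates independently, assume $\sigma=d=1$. By adding simulated parties with input zero, assume $m=2^k$. Place the parties at the leaves of a binary tree of depth $k$, and set
$$\sigma_0=1+\eta,\qquad\sigma_j=2^j/\eta\ \ (j\ge1),\qquad P_j=32\cdot4^j/\eta^2.$$
Let $\omega_j$ be the largest power of $1/2$ that is at most $(\eta/2^j)^{20}$. The protocol has four steps.

1. Party $i$ draws a mask $\mu_i\sim\mathcal N(0,\sigma_k^2)$.
2. For each internal node $v$ at depth $j$, the parties below $v$ apply Lemma 3.2 to their masks, with parameters $P_j,\sigma_j,\omega_j,\eta$ and fresh coins. They publish $Y_v$.
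3. Set $\widetilde U_v=0$ at the leaves. At an internal node of depth $j$, let $\widetilde U_v$ be the number congruent to $Y_v$ modulo $P_j$ that is nearest to the sum of its children's values.
4. Draw a public random sign $s$. Party $i$ broadcasts $y_i=x_i+s\mu_i$. The output is $Z=\sum_iy_i-s\widetilde U_{\rm root}$.

*Privacy.* Fix $s$ and the masks of the parties other than $i$. The message $y_i$ is a Gaussian mechanism with scale $\sigma_k$. Given $y_i$, we have $\mu_i=s(y_i-x_i)$, so the computations at the ancestors of $i$ are independent mechanisms applied to $x_i$. The one at depth $j$ is $\sigma_j$-private. Composition gives (1), because
$$\sum_{j=0}^k\sigma_j^{-2}\le(1+\eta)^{-2}+\eta^2/3\le1.$$

*Cost.* Depth $j$ has $2^j$ nodes with $m/2^j$ parties each, and $\log(P_j/\omega_j)=O(b+j)$. The total is
$$\sum_jO(m^22^{-j})\,(b+j)\log^{O(1)}(b+j)=O(m^2)\cdot b(\log b)^{O(1)}.$$

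*Accuracy.* The error is $s(\sum_i\mu_i-\widetilde U_{\rm root})$, which is symmetric and independent of the inputs. Appendix A.2 shows that it is within $W_2$-distance $C\eta$ of $\mathcal N(0,1)$. Replacing $\eta$ by $\eta/C$ gives the first claim.

For the second claim, split the parties evenly into $\lfloor K/2\rfloor$ groups, run the protocol in each with $\eta=1/3$, and add the outputs. The errors are independent and centered, and each has variance at most $2\sigma^2$ per coordinate. The cost is $O(K(m/K)^2d)$. $\square$

The next theorem, proved in Appendix A.5, shows that this cost is needed.

**Theorem 3.3.** *If a $\sigma$-private summation protocol has cost $N=\binom m2dB$ and noise factor $K$, then*
$$K\ \ge\ 1+4^{-B}+4^{-2B}+\dots+4^{-(m-1)B}.$$
*In particular, $N\ge\binom m2\frac d{2K}$ if $K\le m/2$, and $N\ge\binom m2\frac d2\log_2\frac1\eta$ if $K=1+\eta$.*

For training we use Theorem 3.1 in the following form.

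**Corollary 3.4.** *Let $A\ge2$ and $0<\beta\le1/2$. There is a $\sigma$-private summation protocol whose error is independent of the inputs and within total variation distance $\beta$ of $\mathcal N(0,A\sigma^2I_d)$. It makes $O((m^2d/A)\log^2(md/\beta))$ calls, all in advance, and none if $A\ge m$.*

*Proof.* If $A\ge m$, each party adds Gaussian noise of variance $A\sigma^2/m$. Otherwise run Theorem 3.1 in $k=\lfloor A/2\rfloor$ groups with $\eta=\beta/(m\sqrt d)$. The total error can be coupled to $\mathcal N(0,k\sigma^2I_d)$ at expected distance at most $k\sqrt d\,\eta\sigma\le\beta\sigma$. Now add public Gaussian noise of variance $(A-k)\sigma^2\ge\sigma^2$. Two shifts of this noise at distance $t$ are within total variation distance $t/\sigma$, which proves the claim. $\square$

### 3.2 Iterative Learning

**Theorem 3.5.** *Let $0<\rho\le1$ and $1\le K\le m$. For every convex $G$-Lipschitz loss and every partition of the data, there is a $\rho$-zCDP protocol whose output satisfies*
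$$\mathbb E\,J_D(\widehat\theta)-\min_\theta J_D(\theta)\le CK\,\frac{G^2d}{\lambda n^2\rho}.$$
*It makes $O((m^2d/K)\log^7n)$ calls, all before the data are read, and runs for $\mathrm{poly}(n)$ iterations.*

By Lemma 2.1, taking $\rho=\epsilon^2/(9\ln(1/\delta))$ gives $(\epsilon,\delta)$-DP for $\epsilon\le1$ and $0<\delta\le1/e$.

Rescale so that $G=\lambda=1$. Let $f=J_D-\min J_D$, with minimizer $\theta^*$ and subgradient $g(\theta)$. Then $\|\theta^*\|\le1$ and $\|g(\theta)\|\le1+\|\theta\|$, and hence
$$f(0)\le\tfrac12,\qquad f(\theta)\ge\tfrac12\|\theta-\theta^*\|^2,\qquad\|g(\theta)\|^2\le8+4f(\theta).\tag{2}$$

The optimizer follows Hamiltonian dynamics with refreshed momentum, as in [22], but it has several momenta that are refreshed at different rates. One *epoch* takes a point $\theta_{\rm in}$, an integer $\nu\ge15$ and a target $\zeta\in[2^{-\nu},1]$. Set
$$Q=4\nu^3,\qquad T=Q2^\nu,\qquad h=20/T,\qquad\tau=\zeta/(d\nu).$$
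Draw $\theta_0\sim\mathcal N(\theta_{\rm in},(\zeta^2/d)I)$, and draw $p,q_0,\dots,q_{\nu-1}$ independently from $\mathcal N(0,\tau I)$. For $t=1,\dots,T$:

1. **Move.** Set $u_{t-1}=p+\nu^{-1/2}\sum_jq_j$ and $\theta_t=\theta_{t-1}+hu_{t-1}$.
2. **Update.** Subtract $hg(\theta_t)$ from $p$, and subtract $h\nu^{-1/2}g(\theta_t)$ from each $q_j$.
3. **Refresh.** Redraw $q_j\sim\mathcal N(0,\tau I)$ for each $j$ such that $2^j$ divides $t$. If $2^\nu$ divides $t$, add $\mathcal N(0,\frac\zeta{dQ}I)$ to $p$.

The epoch returns $\theta_{\rm out}=\frac1T\sum_{t=1}^T\theta_t$. Appendix A.3 proves that it makes progress.

**Lemma 3.6.** $\ \mathbb Ef(\theta_{\rm out})\le\frac89f(\theta_{\rm in})+C\zeta$.

The parties never compute the individual $q_j$. They obtain the velocities $u_t$ from a weighted form of binary tree aggregation [23, 24], a mechanism used for private training in [25].

*Proof of Theorem 3.5.*

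*Reducing an epoch to noisy sums.* Let $S(a,b)=h\sum_{a<s\le b}g(\theta_s)$. Let $t_j$ be the largest multiple of $2^j$ that is at most $t$, and let $\xi_{j,s}$ be the value drawn for $q_j$ at time $s$. After iteration $t$,
$$q_j=\xi_{j,t_j}-\nu^{-1/2}S(t_j,t),\qquad p_t=p_{t_\nu}-S(t_\nu,t).$$
Substituting $S(t_j,t)=\sum_{i<j}S(t_{i+1},t_i)$ gives
$$u_t=p_{t_\nu}+\sum_{j=0}^{\nu-1}\Big[\nu^{-1/2}\xi_{j,t_j}-w_jS(t_{j+1},t_j)\Big],\qquad w_j=1+\frac{\nu-1-j}\nu\in[1,2].\tag{3}$$

The $j$th bracket changes only at multiples of $2^j$. If $t_{j+1}=t_j$, it is pure noise and can be drawn in public. Otherwise it equals $-w_j$ times a noisy version of $S(t_j-2^j,t_j)$. The noise in that version is fresh and Gaussian, with variance $\tau/(\nu w_j^2)\ge\zeta/(4d\nu^2)$. Similarly, each increment of $p_{t_\nu}$ is minus a noisy sum over $2^\nu$ iterations, with noise variance $\zeta/(dQ)$.

So the epoch needs at most $T_j=T/2^j$ noisy sums at each level $j=0,\dots,\nu$. The regularizer's part of each sum is public. The rest is a sum of local vectors, each of sensitivity $2h2^j/n=40/(nT_j)$.

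*Privacy and cost of an epoch.* Suppose the epoch has budget $\rho'$ and target $\zeta=3200Kd/(n^2\rho')$. Give half of the budget to level $\nu$, and split the other half evenly among the remaining levels. By composition, it suffices that the sums at level $j$ be $\sigma_j$-private, where
$$\sigma_\nu^2=\frac{1600}{n^2Q\rho'},\qquad\sigma_j^2=\frac{1600\,\nu}{n^2T_j\rho'}\quad(j<\nu).$$
Let $A_j$ be the noise variance prescribed above for level $j$, divided by $\sigma_j^2$. Substitution gives
$$A_j\ge2K\,T_j/Q\ge2\qquad(0\le j\le\nu).\tag{4}$$
Release each sum using Corollary 3.4 with $A=A_j$. The whole of level $j$ then costs
$$T_j\cdot O\Big(\frac{m^2d}{A_j}\log^2\frac{md}\beta\Big)=O\Big(\frac{m^2d}K\,Q\log^2\frac{md}\beta\Big).$$
The number of sums at the level cancels. This is why the cost does not grow with the number of iterations.

*Combining epochs.* Let $\zeta_0=51200Kd/(n^2\rho)$. If $\zeta_0>1$, output $0$. Otherwise $d\le n^2$ and $\zeta_0\ge n^{-2}$. Put
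$$\zeta_e=\zeta_0(16/15)^e,\qquad\rho_e=\tfrac\rho{16}(15/16)^e,\qquad\nu=\max\{15,\lceil\log_2(1/\zeta_0)\rceil\}.$$
Let $E$ be the least integer with $\zeta_E>1$. Starting from $0$, run epochs $e=E-1,\dots,0$ with target $\zeta_e$ and budget $\rho_e$. These satisfy $\zeta_e=3200Kd/(n^2\rho_e)$ and $\sum_e\rho_e\le\rho$, so the protocol is $\rho$-zCDP. Making all calls in advance does not change the distribution of the views, because the preprocessing for a sum is not used until that sum is released.

If all errors were exactly Gaussian, Lemma 3.6 would bound the final expected excess risk by
$$\tfrac12(8/9)^E+C\zeta_0\sum_{e\ge0}\Big(\frac89\cdot\frac{16}{15}\Big)^e\le C'\zeta_0.$$
Project the final point onto the unit ball. This cannot increase $f$, and $f\le2$ on the ball. There are at most $2TE$ sums, so with $\beta=\zeta_0/(2TE)$ the actual errors add at most $2\zeta_0$ to the expected risk.

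Finally, $E$, $\nu$ and $\log(md/\beta)$ are all $O(\log n)$, and $Q=O(\log^3n)$. Summing over epochs and levels gives the stated cost. $\square$

No protocol does substantially better, whether or not it uses gradients. Appendix A.6 gives the proof.

**Theorem 3.7.** *Let $d\ge3200$, and let $\ell(\theta,z)=-G\langle\theta,z\rangle$ with $\|z\|\le1$. Consider a protocol of cost $N$ that satisfies one of the following:*

- *It is $\rho$-zCDP with $\rho\le1$.*
- *It is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $0\le\delta\le n^{-4}$. In this case set $\rho=\epsilon^2/\min\{d,\ln(1/\delta)\}$.*

*If each party has at least $\sqrt{d/\rho}$ records, then for some data set*
$$\mathbb E\,J_D(\widehat\theta)-\min_\theta J_D(\theta)\ge c\,\frac{G^2d}{\lambda n^2\rho}\,\min\Big\{m,\ 1+\frac{m^2d}N\Big\}.$$

## 4 Comparison with Previous Methods

Table 1 compares methods that tolerate $m-1$ colluding parties. We charge the circuits of [5] according to Lemma 2.2. Here $\kappa$ is the condition number of a smooth objective, and $a$ is the number of AND gates per released coordinate.

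**Table 1:** Accuracy and cost of private distributed ERM.

| Method | Losses | Excess risk divided by $\mathcal R$ | OT calls |
|---|---|---|---|
| Local gradient noise | Lipschitz | $O(m)$ | $0$ |
| Output perturbation [5] | smooth | includes the bias of averaging | $O(m^2da)$ |
| Gradient perturbation [5] | smooth | $\widetilde O(\kappa)$ | $\widetilde O(m^2da\kappa)$ |
| Theorem 3.5 | Lipschitz | $O(K)$ | $\widetilde O(m^2d/K)$ |
| Any protocol (Theorem 3.7) | linear | $K\le cm$ | $\Omega(m^2d/K)$ |

Acceleration improves the third row, but a method that draws secure noise in every iteration still pays for each iteration. In our protocol, (4) shows that only $\widetilde O(m/K)$ of the released sums use OT at all.

The lower bounds also constrain circuits, however they are evaluated. Suppose a summation protocol's only secure component is a Boolean circuit. By Lemma 2.2 and Theorem 3.3, noise factor $1+\eta$ requires at least $\frac d4\log_2(1/\eta)$ AND gates. So for this primitive the linear growth with the number of features reported in [5] cannot be avoided.

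## 5 Conclusions

Up to logarithmic factors, the noise factor times the number of OT calls is $m^2d$, both for one aggregation and for all of regularized convex learning. Jointly generated noise is necessary for centralized accuracy, but it does not have to be paid for in every iteration.

The results have several limits.

- The parties are semi-honest, and privacy is information-theoretic given ideal OT. Computational tools such as OT extension [26] can lower the price of a call, and protocols based on homomorphic encryption fall outside the model.
- The constants and logarithmic factors in Theorem 3.5 are large. We have not implemented the protocol and claim no practical speedup.
- The ERM bounds match for zCDP, and for $(\epsilon,\delta)$-DP with $e^{-d}\le\delta\le n^{-4}$. The optimal cost remains open for pure DP and for parties with fewer than $\sqrt{d/\rho}$ records.

## A Proofs of the Main Theorems

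### A.1 Proof of Lemma 3.2

Let $M$ be the least power of two with $M\ge P/\eta$, and divide the circle $\mathbb R/P\mathbb Z$ into $M$ equal cells. Let $\gamma=P/2^b$, where $b$ is the least integer such that $\gamma\le\omega/(12M\sigma)$. Then $b=O(\log(P/\omega))$, and every cell is a union of intervals of the grid $\gamma\mathbb Z$.

**Step 1: a rounded sum.** Arrange the $r$ parties in a binary tree. A node at depth $l$ holds a multiple of $\gamma4^{-l}$ modulo $P$, shared among the parties below it.

Each leaf rounds its $\mu_i$ to one of the two nearest grid points, without bias. Each internal node adds its children's values and rounds the result in the same way. It does so by adding a shared random two-bit number and dropping the two lowest bits.

A node uses $O(b+l)$ gates, so this step costs $\sum_l2^l(r/2^l)^2\,O(b+l)=O(r^2b)$ calls. Let $\widehat U$ be the root value of the same computation carried out over $\mathbb R$. Then
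$$|\widehat U-U|\le\sum_l2^l\gamma4^{-l}\le2\gamma.\tag{5}$$

**Step 2: noise.** From shared random bits, sample a value $\widetilde\Gamma$ within total variation distance $\gamma^2$ of $\gamma\lfloor\Gamma/\gamma\rfloor$ modulo $P$, where $\Gamma\sim\mathcal N(0,\sigma^2)$.

The Box–Muller formula at $O(b)$ bits of precision does this. Except with probability $\gamma^2/2$, it computes $\Gamma$ to within $\gamma^4$, and $\Gamma$ is that close to the grid with probability at most $4\gamma^3\le\gamma^2/2$. Logarithm, square root and cosine can be evaluated to $O(b)$ bits by circuits of size $b(\log b)^{O(1)}$ [27].

**Step 3: release.** Compute the cell containing $\widehat U+\widetilde\Gamma$. Using shared coins, replace it with probability $\omega$ by a uniformly random cell. Open the cell, and let $Y$ be its left endpoint.

The cost bound follows from Lemma 2.2. The points $\widehat U+\gamma\lfloor\Gamma/\gamma\rfloor$ and $\widehat U+\Gamma$ lie in the same cell. Together with (5), this gives property 2.

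**Privacy.** Fix the inputs and coins of all parties except $i$. Coins shared with party $i$ remain uniform. By Lemma 2.2, it suffices to prove (1) for $Y$ under this conditioning.

Increase $\mu_i$ by $t\ge0$ while keeping the rounding coins fixed, and call the new root value $\widehat U'$. Every rounding on the path from $i$ to the root is monotone and unbiased, so
$$\widehat U'\ge\widehat U,\qquad\mathbb E(\widehat U'-\widehat U)=t.\tag{6}$$

Let $k_y(u)$ be the probability that $u+\Gamma$ falls in cell $y$. Since $\sigma\ge1$, we have $|k_y'|\le1$ and $|k_y''|\le1$. Write the probability of cell $y$ before the replacement as $k_y(U)+\Delta_y(\mu_i)$. The discrepancy $\Delta_y$ has two parts.

- The rounding part is $\mathbb Ek_y(\widehat U)-k_y(U)$, of size at most $2\gamma$ by (5). For $t\le\gamma$, both $\widehat U$ and $\widehat U'$ lie within $3\gamma$ of $U$. By (6), $\mathbb E[k_y(\widehat U')-k_y(\widehat U)]$ is within $3\gamma t$ of $tk_y'(U)$. Also, $k_y(U+t)-k_y(U)$ is within $\gamma t$ of $tk_y'(U)$. So this part is $4\gamma$-Lipschitz in $\mu_i$.
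- The sampling part is $\mathbb E\psi(\widehat U)$ for a function $\psi$ on the grid with $|\psi|\le\gamma^2$. Such a function is $2\gamma$-Lipschitz on the grid. By (6), this part is $2\gamma$-Lipschitz in $\mu_i$.

Hence $|\Delta_y|\le3\gamma$, and $\Delta_y$ is $6\gamma$-Lipschitz. The probability of opening cell $y$ is
$$(1-\omega)k_y(U)+\omega R_y(\mu_i),\qquad R_y=\frac1M+\frac{1-\omega}\omega\Delta_y.$$
We have $\sum_yR_y=1$. The choice of $\gamma$ gives $R_y\ge1/(2M)$, so $\ln R_y$ is Lipschitz with constant $12\gamma M/\omega\le1/\sigma$.

By Lemma 2.1(3), the distribution $R$ satisfies (1). So does $k$, being a post-processed Gaussian mechanism. Their mixture satisfies (1) by Lemma 2.1(2). $\square$

### A.2 Accuracy in Theorem 3.1

Let $U_v$ be the sum of the masks below $v$, and let $e_v=\widetilde U_v-U_v$. At an internal node, let $\Gamma_v$ be the Gaussian from Lemma 3.2. At a leaf, put $\Gamma_v=e_v=-\mu_i$. Thus $\Gamma_v\sim\mathcal N(0,\sigma_j^2)$ at depth $j$.

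Call a node at depth $j$ *bad* if the approximation in Lemma 3.2(2) fails there, or if $|\Gamma_v|>P_j/32$. Since $P_j/(32\sigma_j)\ge2^j/\eta$, this has probability at most
$$2\omega_j+2e^{-4^j/(2\eta^2)}\le C(\eta/2^j)^{20}.$$

We claim that $|e_v-\Gamma_v|\le2\eta$ whenever neither $v$ nor any node below it is bad. This is clear at the leaves. At an internal node, some number congruent to $Y_v$ lies within $2\eta$ of $U_v+\Gamma_v$. By induction, its distance from the sum of the children's values is at most
$$\frac{P_j}{32}+2\cdot\frac{P_{j+1}}{32}+6\eta=\frac{9P_j}{32}+6\eta<\frac{P_j}2.$$
So this number is $\widetilde U_v$, which proves the claim.

Let $\mathcal B_j$ be the event that the deepest bad node has depth $j$. A node at depth $l$ changes the sum of its children's values by at most $P_l/2$. If $j<k$, then on $\mathcal B_j$ every node at depth $j+1$ has $|e_v|\le P_j$, so $|e_{\rm root}|\le3\cdot2^jP_j$. If $j=k$, we use the bound $|e_{\rm root}|\le|U_{\rm root}|+2^kP_k$.

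In both cases, $|e_{\rm root}-\Gamma_{\rm root}|$ is bounded on $\mathcal B_j$ by a variable of $L^4$-norm $O(2^jP_j)=O(8^j/\eta^2)$. By Cauchy–Schwarz,
$$\mathbb E(e_{\rm root}-\Gamma_{\rm root})^2\le4\eta^2+C\sum_{j\ge0}\frac{64^j}{\eta^4}\,2^{j/2}\Big(\frac\eta{2^j}\Big)^{10}\le C'\eta^2.$$
The protocol's error is $-se_{\rm root}$, and $-s\Gamma_{\rm root}\sim\mathcal N(0,(1+\eta)^2)$. This gives the required $W_2$ bound. $\square$

### A.3 Proof of Lemma 3.6

Fix $\theta_{\rm in}$. Let $\Xi_t=(\theta,p,q_0,\dots,q_{\nu-1})$ be the state after iteration $t$. It has dimension $d'=(\nu+2)d$, and $\tau d'\le2\zeta$. Define
$$H(\Xi)=f(\theta)+\tfrac12\|p\|^2+\tfrac12\sum_j\|q_j\|^2,\qquad H^*=\max_{0\le t\le T}\mathbb EH(\Xi_t).$$
All second moments are finite, because $g$ grows at most linearly.

The refreshes inject noise in every iteration. We first show that the energy nevertheless stays bounded. As in analyses of Langevin sampling [28], we track the free energy
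$$F_t=\mathbb EH(\Xi_t)-\tau\,\mathrm{Ent}(\Xi_t).$$

**Change in free energy.** The move shifts $\theta$ by a function of the momenta, and the update shifts the momenta by a function of $\theta$. Both maps are bijections that preserve Lebesgue measure, so both preserve entropy. Together they change $H$ by
$$f(\theta_t)-f(\theta_{t-1})-h\langle g(\theta_t),u_{t-1}\rangle+h^2\|g(\theta_t)\|^2\le h^2\big(8+4f(\theta_t)\big).$$
The inequality uses convexity and (2).

Redrawing $q_j$ cannot increase $F$. Indeed, entropy is subadditive, with equality for independent parts, and $\mathcal N(0,\tau I)$ minimizes $\frac12\mathbb E\|q\|^2-\tau\,\mathrm{Ent}(q)$.

Adding noise to $p$ cannot decrease entropy. It raises $\mathbb EH$ by $\zeta/(2Q)$, and it happens $Q$ times. Therefore
$$F_t\le F_0+\frac\zeta2+\frac{400}T(8+4H^*)\le F_0+C\zeta+\frac{H^*}{20},\tag{7}$$
where we used $T\ge\max\{32000,1/\zeta\}$.

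**Bounding the energy.** By (2), $H(\Xi)\ge\frac12\|\Xi-(\theta^*,0,\dots,0)\|^2$. Comparison with a Gaussian of variance $20\tau$ centered at that point gives
$$\tau\,\mathrm{Ent}(\Xi_t)\le\tfrac1{20}\mathbb EH(\Xi_t)+\tfrac{\tau d'}2\ln(40\pi\tau).$$
Initially, $\mathbb Ef(\theta_0)\le f(\theta_{\rm in})+\zeta+\zeta^2/2$, so $\mathbb EH(\Xi_0)\le f(\theta_{\rm in})+3\zeta$. Since $\zeta\ge2^{-\nu}$,
$$\tau\,\mathrm{Ent}(\Xi_0)=\tfrac{\tau d'}2\ln(2\pi e\tau)+\tfrac{\tau d}2\ln(\nu\zeta)\ge\tfrac{\tau d'}2\ln(2\pi e\tau)-\tfrac\zeta2.$$
Substitute these three bounds into (7). The terms in $\ln\tau$ cancel, and maximizing over $t$ gives
$$\tfrac9{10}H^*\le f(\theta_{\rm in})+C\zeta.\tag{8}$$

**From energy to excess risk.** Let $\Phi_t=\mathbb E\langle\theta_t-\theta^*,p_t\rangle$ and $f_t=\mathbb Ef(\theta_t)$. By (2), $|\Phi_t|\le H^*$. The noise added to $p$ is centered and independent of the past, so
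$$\Phi_{t+1}-\Phi_t=h\,\mathbb E\langle u_t,p_t\rangle-h\,\mathbb E\langle g(\theta_{t+1}),\theta_{t+1}-\theta^*\rangle.$$
The last expectation is at least $f_{t+1}$ by convexity. By Cauchy–Schwarz,
$$\langle u_t,p_t\rangle\le\tfrac32\|p_t\|^2+\tfrac12\sum_j\|q_j\|^2\le3\big(H(\Xi_t)-f(\theta_t)\big).$$
Summing over $t$ yields
$$\sum_{t=0}^{T-1}(3f_t+f_{t+1})\le3TH^*+2H^*/h.$$
The left side is at least $4\sum_{t=1}^Tf_t-3H^*$. Using $hT=20$ and Jensen's inequality,
$$\mathbb Ef(\theta_{\rm out})\le\Big(\frac34+\frac1{40}+\frac3{4T}\Big)H^*\le\frac45H^*.$$
Together with (8), this proves the lemma. $\square$

### A.4 A Decomposition of the Error

Both lower bounds rest on the next lemma. It says that the parties' errors add up once one extra bit per OT call is revealed.

**Lemma A.1.** *Suppose the parties' inputs are independent, and let $X_i\in\mathbb R^d$ be a square-integrable function of the input of party $i$. Fix an ordering of the parties. Let $N_i$ be the expected number of calls between $i$ and earlier parties. Then there are discrete variables $W_i$, each of conditional Shannon entropy at most $N_i\ln2$ given $V_{-i}$, such that every public output $Z$ satisfies*
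$$\mathbb E\Big\|Z-\sum_iX_i\Big\|^2\ge\sum_i\mathbb E\big\|X_i-\mathbb E[X_i\mid V_{-i},W_i]\big\|^2.$$

*Proof.* The string $W_i$ has one bit for each call between $i$ and an earlier party. If $i$ is the receiver, this is its choice bit. If $i$ is the sender, it is the bit that was not chosen. The length of $W_i$ is determined by $V_{-i}$, which gives the entropy bound.

Simulate the execution by a two-party protocol without OT. Alice runs party $i$, and Bob runs all earlier parties. The later parties are run in public: their inputs and coins are announced, and so is everything they receive. A call between a public party and Alice or Bob needs no OT, because the public party's input to it is known to both.

For a call between Alice and Bob, Alice announces her input. If she is the receiver, Bob then announces the chosen bit.

Let $\Pi_i$ be the transcript of this simulation. It has three properties.

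- It is a function of the views of party $i$ and the later parties.
- Together with Bob's inputs and coins, it carries exactly the same information as $(V_{-i},W_i)$.
- Conditioned on it, Alice's input and coins are independent of Bob's. This is the rectangle property of communication protocols with independent inputs.

Put $e_i=X_i-\mathbb E[X_i\mid V_{-i},W_i]$. The last two properties give $e_i=X_i-\mathbb E[X_i\mid\Pi_i]$.

By definition, $e_i$ is orthogonal to every square-integrable function of $V_{-i}$. These functions include $X_j$ for $j\ne i$ and the output $Z$, which we may assume square-integrable. By the first property, they also include $e_j$ for every later party $j$. So the $e_i$ are pairwise orthogonal, and
$$\mathbb E\Big\langle\sum_jX_j-Z,\ e_i\Big\rangle=\mathbb E\|e_i\|^2.$$
Bessel's inequality finishes the proof. $\square$

We will choose the ordering uniformly at random. For a protocol of cost $N$, the value $N_i$ of the party in position $k+1$ then has mean at most $kN/\binom m2$.

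### A.5 Proof of Theorem 3.3

Take $\sigma=1$. Draw the inputs $X_i$ independently from $\mathcal N(0,s^2I)$, with density $\pi_s$. We first bound the entropy of $X_i$ given $V_{-i}$, following Efroimovich [29].

Let $P_x$ be the law of $V_{-i}$ given $X_i=x$. Letting $\alpha\downarrow1$ in (1) gives $\mathrm{KL}(P_x\|P_{x'})\le\|x-x'\|^2/2$. Define the unit vector $\Psi(x)=\sqrt{dP_x/dP_0}\in L^2(P_0)$. The inequality $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ implies
$$\|\Psi(x)-\Psi(x')\|_{L^2(P_0)}\le\tfrac12\|x-x'\|.$$
So each weak partial derivative of $\Psi$ has norm at most $1/2$ and is orthogonal to $\Psi$. The expected Fisher information of the posterior density of $X_i$ is therefore
$$4\int\|\nabla(\sqrt{\pi_s}\,\Psi)\|_{L^2(P_0)}^2\,dx\le d\,(1+s^{-2}).$$

Stam's inequality [30] states that a density $\varphi$ on $\mathbb R^d$ with Fisher information $\mathcal I=4\int\|\nabla\sqrt\varphi\|^2$ has entropy at least $\frac d2\ln(2\pi ed/\mathcal I)$. Apply it to each posterior, use Jensen's inequality, and then reveal $W_i$:
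$$\mathrm{Ent}(X_i\mid V_{-i},W_i)\ge\frac d2\ln\frac{2\pi e}{1+s^{-2}}-N_i\ln2.$$
Gaussians maximize entropy for a given second moment, so
$$\mathbb E\big\|X_i-\mathbb E[X_i\mid V_{-i},W_i]\big\|^2\ge\frac{d\,4^{-N_i/d}}{1+s^{-2}}.$$
Insert this in Lemma A.1 and average over orderings. By convexity, $(1+s^{-2})K\ge\sum_{k=0}^{m-1}4^{-kB}$. Letting $s\to\infty$ proves the main inequality.

Its first two terms give the bound for $K=1+\eta$. If $K\le m/2$, keep the first $t=\lceil2K\rceil$ terms. Convexity gives $K\ge t\,2^{-(t-1)B}$, so $B\ge1/(t-1)\ge1/(2K)$. $\square$

### A.6 Proof of Theorem 3.7

Let $X_i$ be the sum of the records of party $i$, and let $Z=\lambda n\widehat\theta/G$. The excess risk equals $\frac{G^2}{2\lambda n^2}\|Z-\sum_iX_i\|^2$. Write $n_*=\sqrt{d/\rho}$, so that $56\le\sqrt d\le n_*\le n$. It suffices to find a distribution on data sets for which
$$\mathbb E\Big\|Z-\sum_iX_i\Big\|^2\ge c\,n_*^2\min\{m,\,1+m^2d/N\}.\tag{9}$$

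**The distribution.** Each party independently draws $\phi\sim\mathcal N(0,I_d)$ and sets $\mu=\frac12\sin\phi$, coordinate by coordinate. It then draws $s$ independent vectors $y_1,\dots,y_s\in\{\pm1\}^d$, each with independent coordinates and mean $\mu$. Its data set contains $r$ copies of each $y_k/\sqrt d$, and its remaining records are zero.

We claim that $r$ and $s$ can be chosen so that, for every party $i$,
$$cn_*\le rs\le n_*\qquad\text{and}\qquad I(\phi;V_{-i})\le d/400.\tag{10}$$

**Proof of (10) under zCDP.** Take $s=1$ and $r=\lfloor n_*/20\rfloor$. By group privacy, the laws of $V_{-i}$ for any two values of $y_1$ have KL divergence at most $r^2\rho\le d/400$. This bounds the mutual information.

**Proof of (10) under $(\epsilon,\delta)$-DP.** We combine record replication [31] with a score argument [32]. Let $L=\min\{d,\ln(1/\delta)\}\ge1$, and set
$$r=\Big\lceil\frac L{800\epsilon}\Big\rceil,\qquad\epsilon'=r\epsilon\le\frac L{800}+1,\qquad s=\Big\lfloor\sqrt{\frac d{400(\epsilon'+3)}}\Big\rfloor.$$
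Since $d\ge3200$, we have $s\ge1$, and the bounds on $rs$ follow. Changing one $y_k$ is protected by $(\epsilon',\delta')$-DP, where $\delta'=re^{\epsilon'}\delta$. Moreover $\delta'd\le e\,n^3\delta^{799/800}\le1$.

Fix $\phi$, and let $w_k=\nabla_\phi\ln\Pr[y_k\mid\phi]$. The coordinates of $w_k$ are independent, centered and bounded by one in absolute value. The score of the view is $v=\mathbb E[\sum_kw_k\mid V_{-i},\phi]$, and
$$\mathbb E\|v\|^2=\sum_k\mathbb E\langle v,w_k\rangle.$$
Put $a_k=\langle v/\|v\|,w_k\rangle$, with $a_k=0$ if $v=0$.

Compare with an execution in which $y_k$ is replaced by an independent copy. In that execution the view is independent of $w_k$. Privacy and Hoeffding's inequality therefore give
$$\Pr[|a_k|>t]\le2e^{\epsilon'-t^2/2}+\delta'.$$
Since $a_k^2\le d$, integrating the tail gives $\mathbb Ea_k^2\le2\epsilon'+2\ln2+2+\delta'd\le2\epsilon'+5$. By Cauchy–Schwarz, $\mathbb E\|v\|^2\le s^2(2\epsilon'+5)$.

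The Gaussian logarithmic Sobolev inequality [33] states that $\mathrm{KL}(P\|\mathcal N(0,I))\le\frac12\mathbb E_P\|\nabla\ln(dP/d\mathcal N(0,I))\|^2$. For the posterior of $\phi$, this gradient is $v$. Hence $I(\phi;V_{-i})\le s^2(\epsilon'+3)\le d/400$, which proves (10).

**A party with few calls contributes a large error.** Suppose $N_i\le d/400$, and write $\mathcal G=(V_{-i},W_i)$. By (10), $I(\phi;\mathcal G)\le d/200$. The coordinates of $\mu$ are independent and centered, and each lies in an interval of length one. Pinsker's inequality, summed over coordinates, gives
$$\mathbb E\|\mathbb E[\mu\mid\mathcal G]\|^2\le\tfrac12I(\phi;\mathcal G)\le d/400.$$
Let $\bar y=\frac1s\sum_ky_k$ and $\widehat y=\mathbb E[\bar y\mid\mathcal G]$. We have $\|\widehat y\|\le\sqrt d$ and $\mathbb E\langle\bar y,\mu\rangle=\mathbb E\|\mu\|^2=d(1-e^{-2})/8\ge d/10$. Therefore
$$\mathbb E\langle\bar y-\widehat y,\mu\rangle\ge\frac d{10}-\sqrt d\,\sqrt{\frac d{400}}=\frac d{20}.$$
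Since $\|\mu\|^2\le d/4$, this forces $\mathbb E\|\bar y-\widehat y\|^2\ge d/100$. As $X_i=rs\,\bar y/\sqrt d$, party $i$ contributes at least $(rs)^2/100$ in Lemma A.1.

**Counting such parties.** Let
$$t=\min\Big\{m,\ 1+\Big\lfloor\frac{d\binom m2}{800N}\Big\rfloor\Big\},$$
with $t=m$ if $N=0$. In a random ordering, the value $N_i$ at each of the first $t$ positions has mean at most $d/800$. By Markov's inequality, some ordering has at least $t/2$ parties with $N_i\le d/400$. Lemma A.1 then gives error at least $t(rs)^2/200$, which proves (9). $\square$
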